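\documentclass{article}
\usepackage{bm,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathbb{E}}

\title{Mutual Learning of Infinitely Wide Soft Committee Machines: Global Synchronization and the Integration Mechanism of Ensemble Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{small}
{\bf Abstract--}
We analyze mutual learning among any number of nonlinear two-layer students that exchange only their outputs on isotropic unlabeled inputs. The students are soft committee machines with normalized hidden weights, in the limit of small learning steps and infinite width. We show that the entropy of the hidden weights relative to the uniform distribution, summed over the students with inverse step sizes as coefficients, never increases. Consequently, for every activation with a twice continuously differentiable kernel, the students synchronize from every initial state of finite entropy. One-way learning, in contrast, can be trapped forever. For a class of analytic activations that includes the error function, we further prove that almost every hidden unit converges. The common limiting output differs from the ensemble of the initial students, weighted by their inverse step sizes, by at most a constant times their Kullback--Leibler divergence from a common smooth positive density. The constant depends on that density and on the model, including the input dimension. This deviation is of second order in the difference between the students, and the order is sharp. As an application, students trained for a fixed time from a common smooth positive density on disjoint parts of $n$ bounded examples recover, by mutual learning, the network trained on all the examples, with mean squared deviation $O(n^{-2})$.
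\end{small}

\section{Introduction}
Mutual learning, in which networks are trained on each other's outputs, was studied by Kinzel and his coworkers as a model of synchronization \cite{MKK}. Ensemble learning improves generalization by averaging the outputs of separately trained networks \cite{Breiman}. Hara and Okada connected the two by letting the students learn from a teacher before they interact \cite{HO}. Hara and Yamada then showed that two linear perceptrons converge to an average of their initial weight vectors, with weights inversely proportional to their step sizes \cite{HY}. A suitable ratio of step sizes therefore turns each student into the optimum ensemble. They left nonlinear students for future work.

The procedure is now used with deep networks \cite{DML,Anil}, but the relation between its limit and the ensemble has, as far as we know, been established only for models that are linear in their parameters. Many linear perceptrons are treated in \cite{HNMO}, related schemes for kernel regression in \cite{AK}, and nonlinear perceptrons by simulation in \cite{SH}. Tirsgaard et al.\ \cite{Tirsgaard} show that consensus training reproduces the ensemble for linear models, and point out that an additional term appears for nonlinear ones.

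Students with hidden units raise two difficulties. First, the disagreement is not convex in the weights, so the students might never agree. For one infinitely wide network with a fixed teacher, or more generally for gradient flows of kernel discrepancies, the known convergence theorems are conditional \cite{CB,Arbel}, specific to the Coulomb kernel \cite{BV,CCCF}, or local \cite{CCCF}. Lin and Rigollet \cite{LR} treat a single measure under an interaction energy with nonnegative spectrum. Second, the states of agreement form a continuum, which includes the state in which all knowledge of the teacher is lost. The linear theory selects the limit by a conservation law. That law fails for nonlinear students, and since the relaxation rates accumulate at zero, a small violation might build up over infinite time. A similar ambiguity of the limit is named as an obstacle for two-species flows in \cite[Remark 1.8]{CCCF}.

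In this paper, we resolve both difficulties for soft committee machines \cite{SS}. We assume normalized hidden weights, fixed output weights, isotropic inputs during mutual learning, and the limit of small learning steps. At infinite width, the students synchronize from every initial state of finite entropy if the kernel of the activation is $C^2$ (Theorem \ref{sync}). Under an analyticity condition (A), the hidden units converge (Theorem \ref{conv}). Under the same condition, the limit is the weighted ensemble up to second order when the students are near a common smooth positive density (Theorem \ref{main}). The bound in Theorem \ref{sync} is explicit and has a finite-width version. The other results concern a fixed input dimension, and their constants depend on it.

Several of our tools have precedents. Our entropy identity is analogous to the one for two charged species in electrodiffusion \cite{BD} and is an instance of flow interchange \cite{MMS}. The resulting infinite-width bound can be viewed as a many-student counterpart of the problem in \cite{LR}. For finite width we follow the use of the joint entropy of all particles in \cite{BBG}. Lemma \ref{small} is a form of the classical propagation of smallness for analytic functions \cite{Vessella}. The main new step is to combine these facts into a bound on the length of the whole trajectory (Lemma \ref{length}), which replaces the lost conservation law.

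Section 2 describes the networks and the learning rule. Section 3 derives the equations for the order parameters and the length bound. Section 4 proves synchronization, locates the limit, and optimizes the step sizes. The appendices verify (A) for standard activations and treat the ReLU with even densities.

\section{Formulation of mutual learning between soft committee machines}
We first define the networks. Let $N\ge2$, let $\Sp$ be the unit sphere of $\mathbb{R}^N$, and let $\omega$ be its uniform probability measure. Densities are taken with respect to $\omega$. We write $\nabla$ and $\Delta$ for the gradient and Laplacian on $\Sp$, and $|\cdot|_2$ for the $L^2(\omega)$ norm.

The input $\bm{x}$ has an orthogonally invariant distribution, such as the standard Gaussian. Its average is denoted by $\langle\cdots\rangle$, and $\|f\|^2=\langle f^2\rangle$. Mutual learning needs no labels, so the students can generate such inputs themselves. Given an activation $g$, a probability measure $\mu$ on $\Sp$ defines the network
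\begin{equation}
f_\mu(\bm{x})=\int g(w\cdot\bm{x})\,d\mu(w).
\end{equation}
If $\mu$ is the empirical measure of $M$ vectors, this is a soft committee machine with $M$ hidden units. A density describes an infinitely wide machine. There are $K\ge2$ students, with measures $\mu_k$ and outputs $f_k=f_{\mu_k}$. The latent teacher is any function $f_B$ with $\|f_B\|<\infty$, and the generalization error of $f$ is $\epsilon_g(f)=\frac12\|f-f_B\|^2$.

The activation enters through the kernel
\begin{equation}
\Phi(w,w')=\langle g(w\cdot\bm{x})\,g(w'\cdot\bm{x})\rangle,
\end{equation}
which depends only on the angle $\vartheta$ between $w$ and $w'$. We assume throughout that $\Phi\in C^2(\Sp\times\Sp)$. For Gaussian inputs this covers erf, tanh, GELU and ReLU. Define $\gamma$ by $\Phi=\Phi(w,w)-\gamma\vartheta^2/2+o(\vartheta^2)$. For standard Gaussian inputs, $\gamma=\langle g'(x_1)^2\rangle$ does not depend on $N$. The map $w\mapsto g(w\cdot\bm{x})$ is $\sqrt\gamma$-Lipschitz in the norm $\|\cdot\|$, so
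\begin{equation}
\|f_\mu-f_{\mu'}\|\le\sqrt{\gamma}\,W_1(\mu,\mu')\le\pi\sqrt\gamma,
\label{lip}
\end{equation}
where $W_1$ is the Wasserstein distance on $\Sp$.

Let $\mathcal{H}_j$ be the space of spherical harmonics of degree $j$. On this space $-\Delta$ acts as multiplication by $\Lambda_j=j(j+N-2)$. By the Funk--Hecke formula, the integral operator $\Phi$ acts on it as multiplication by some $\lambda_j\ge0$. Some of our results use the following condition.
\begin{itemize}
\item[(A)] There are $\sigma,C>0$ such that, for every $j\ge1$, either $\lambda_j=0$ or $C^{-1}\exp(-j^{3/2})\le\lambda_j\le C\exp(-\sigma j)$.
\end{itemize}
Appendix \ref{spectra} verifies (A) for erf and GELU with Gaussian inputs, for tanh with inputs of fixed norm, and for polynomials.

We now define the learning rule. The students are coupled by coefficients $a_{kl}=a_{lk}\ge0$, with $a_{kk}=0$, that form a connected graph. Student $k$ has step size $\eta_k>0$. On a fresh input, each of its hidden weight vectors is replaced by
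\begin{equation}
w+h\,\eta_k\sum_l a_{kl}\bigl(f_l(\bm{x})-f_k(\bm{x})\bigr)\,g'(w\cdot\bm{x})\,\bm{x}
\end{equation}
and then normalized. As $h\to0$, with time $t$ equal to $h$ times the number of inputs, the averaged motion is
\begin{equation}
\frac{dX_k}{dt}=-\eta_k\nabla V_k(X_k),\qquad
V_k(w)=\sum_l a_{kl}\int\Phi(w,w')\,d(\mu_k-\mu_l)(w').
\label{flow}
\end{equation}
Here $X_k(0,w)=w$, and $\mu_k(t)$ is the image of $\mu_k(0)$ under $X_k(t,\cdot)$. Equivalently, $\partial_t\mu_k=\eta_k\,\mathrm{div}(\mu_k\nabla V_k)$, the usual mean-field description of on-line learning \cite{MMN,CB}. All our results concern Eq.~(\ref{flow}). The velocity is Lipschitz in $w$ and in the measures, so Picard iteration gives a unique global solution. Each $X_k(t,\cdot)$ is a $C^1$ diffeomorphism.

Finally, we define the ensemble associated with the step sizes:
\begin{equation}
c_k=\frac{1/\eta_k}{\sum_l1/\eta_l},\qquad \bar\mu=\sum_kc_k\mu_k,\qquad f^E=f_{\bar\mu(0)}=\sum_kc_kf_k(0).
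\end{equation}
For two unnormalized linear perceptrons, $f^E$ is the limit found in \cite{HY}. Below, $C$ denotes a positive constant that may change from line to line. It may depend on $N$, $\Phi$, the couplings, the step sizes, and the bounds assumed in the statement at hand, but never on $t$.

\section{Theory}
This section derives exact differential equations for the disagreement and the entropy. We then relate their rates of decrease, and use this relation to bound the distance traveled by the hidden units.

\subsection{Differential equations of the order parameters}
Write $\KL(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$. Our order parameters are the disagreement $U$ and the weighted entropy $H$:
\begin{equation}
U=\frac12\sum_{k<l}a_{kl}\|f_k-f_l\|^2,\qquad H=\sum_k\frac{\KL(\mu_k|\omega)}{\eta_k}\ge0.
\end{equation}
Let $\mu_{k,j}$ be the projection of $\mu_k$ onto $\mathcal{H}_j$, and put $U_j=\frac12\lambda_j\sum_{k<l}a_{kl}|\mu_{k,j}-\mu_{l,j}|_2^2$. The measures have equal mass, so $U=\sum_{j\ge1}U_j$. We also define
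\begin{equation}
D=\sum_k\eta_k\int|\nabla V_k|^2d\mu_k,\qquad S=2\sum_{j\ge1}\Lambda_jU_j\ \ge\ 2(N-1)U,
\label{DS}
\end{equation}
and, for $\chi\in C^1(\Sp)$,
\[
R[\chi]=\sum_k\int\nabla\chi\cdot\nabla V_k\,d\mu_k.
\]

\begin{lemma}\label{ode}
Along Eq.~(\ref{flow}),
\begin{equation}
\frac{dU}{dt}=-D,\qquad \frac{d}{dt}\sum_k\frac1{\eta_k}\int\chi\,d\mu_k=-R[\chi].
\label{dU}
\end{equation}
If $H(0)<\infty$, then $dH/dt=-S$.
\end{lemma}
\begin{proof}
The first variation of $U$ with respect to $\mu_k$ is $V_k$, so Eq.~(\ref{dU}) follows from the chain rule.

By Liouville's formula, the logarithm of the Jacobian of $X_k$ has time derivative $-\eta_k\Delta V_k(X_k)$. A change of variables gives $\frac{d}{dt}\KL(\mu_k|\omega)=\eta_k\int\Delta V_k\,d\mu_k$. Put $\delta_{kl}=\mu_k-\mu_l$. The symmetry of the couplings gives
\begin{equation}
\sum_k\int\Delta V_k\,d\mu_k=\sum_{k<l}a_{kl}\iint\Delta_w\Phi(w,w')\,d\delta_{kl}(w)\,d\delta_{kl}(w')=-S.
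\label{lap}
\end{equation}
For the last equality, note that $-\Delta_w\Phi$ is a continuous kernel with eigenvalues $\Lambda_j\lambda_j\ge0$. Its expansion converges uniformly by Mercer's theorem. In particular, Eq.~(\ref{lap}) holds for arbitrary probability measures.
\end{proof}

The first equality in Eq.~(\ref{lap}) uses the motion of both members of each pair. If one student is frozen, the entropy derivative of the other has no definite sign.

\subsection{Relation between the two rates of decrease}
The disagreement can decrease arbitrarily slowly, because $\lambda_j\to0$. We show that this happens only when the disagreement has large mean degree, in which case the entropy decreases comparatively fast. The densities may vanish on large sets, so we need a property of analytic functions.

\begin{lemma}\label{small}
Let $F\ge0$ be continuous on $\Sp$ and not identically zero. Suppose that, along every great circle parametrized by arc length, $F$ extends holomorphically to a neighborhood of the strip $|\mathrm{Im}\,z|\le2r$, with modulus at most one on the strip. Then
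\[
\int\log(1/F)\,d\omega\le C(N,r)\log(1/\max F).
\]
\end{lemma}
\begin{proof}
Take a great circle that passes through a maximum point at $z=0$, and put $A(y)=\frac1{2\pi}\int_0^{2\pi}\log|F(s+iy)|\,ds$. This function is even and nonpositive, and it is convex by Jensen's formula. Hence $A(r)\le\frac12(A(0)+A(2r))\le\frac12A(0)$.

The harmonic measure at $0$ of the cylinder $\{|\mathrm{Im}\,z|<r\}/2\pi\mathbb{Z}$ has a continuous positive density on the two boundary circles. Since $\log|F|$ is subharmonic and nonpositive, $\log F(0)\le pA(r)$ for some $p=p(r)>0$. Thus $-A(0)\le(2/p)\log(1/\max F)$. Now integrate in polar coordinates about the maximum point, where the radial density of $\omega$ is proportional to $\sin^{N-2}s\le1$.
\end{proof}

\begin{lemma}\label{coercive}
Assume (A) and $H(0)\le H_0$. Whenever $U>0$, put $L=(S/U)^{1/2}>1$. Then
\begin{equation}
D\ge U\exp(-CL^{3/2}).
\end{equation}
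\end{lemma}
\begin{proof}
Let $\mathcal{L}$ be the Laplacian matrix of the coupling graph. The projections $V_{k,j}$ of the potentials onto $\mathcal{H}_j$ are obtained by applying $\lambda_j\mathcal{L}$ to the vector $(\mu_{k,j})_k$. Also, $2U_j$ is the quadratic form of $\lambda_j\mathcal{L}$ at this vector. The quadratic forms of $\mathcal{L}^2$ and $\mathcal{L}$ are comparable, so
\begin{equation}
C^{-1}\lambda_jU_j\le\sum_k|V_{k,j}|_2^2\le C\lambda_jU_j.
\label{comp}
\end{equation}
Since $\Lambda_j\ge j^2$, we have $\sum_{j>L}U_j\le S/(2L^2)=U/2$. Therefore
\begin{equation}
\sum_k\int|\nabla V_k|^2d\omega\ge C^{-1}U\min\{\lambda_j:1\le j\le L,\ \lambda_j>0\}.
\label{low}
\end{equation}
So far (A) has not been used. By its lower bound, there is a $k$ such that $F=|\nabla V_k|^2$ satisfies $\max F\ge C^{-1}U\exp(-L^{3/2})$.

Next we extend $F$. With $\Omega_{pq}=w_p\partial_q-w_q\partial_p$, we have $F=\sum_{p<q}(\Omega_{pq}V_k)^2$. The operator $\Omega_{pq}$ maps $\mathcal{H}_j$ to itself with norm at most $\Lambda_j^{1/2}$. Every $Y\in\mathcal{H}_j$ satisfies $\max|Y|\le(\dim\mathcal{H}_j)^{1/2}|Y|_2$. On a great circle, $Y$ is a trigonometric polynomial of degree at most $j$, so its extension is bounded by $(2j+1)e^{j|\mathrm{Im}\,z|}\max|Y|$. Equation (\ref{comp}) and (A) give $|V_{k,j}|_2\le Ce^{-\sigma j/2}U^{1/2}$. Summing over $j$, we see that $F$ extends to $|\mathrm{Im}\,z|<\sigma/2$, with $|F|\le C_1U$ on $|\mathrm{Im}\,z|\le\sigma/4$. Lemma \ref{small} now gives
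\begin{equation}
\int\log(C_1U/F)\,d\omega\le CL^{3/2},
\label{logF}
\end{equation}
and the integrand is nonnegative.

Let $G$ be the set where the density of $\mu_k$ is at least $1/2$. Then $\mu_k(G)\ge1/2$. Applying the log-sum inequality to $G$ and its complement, and then Lemma \ref{ode}, we obtain
\[
\mu_k(G)\log\frac1{\omega(G)}\le\KL(\mu_k|\omega)+\log2\le\eta_kH_0+\log2.
\]
Hence $\omega(G)\ge m:=\frac14e^{-2\eta_kH_0}$ at all times. Jensen's inequality on $G$ and Eq.~(\ref{logF}) give
\[
D\ge\frac{\eta_k}2\int_GF\,d\omega\ge\frac{\eta_km}2\,C_1U\exp(-CL^{3/2}/m).
\]
The constant prefactor can be absorbed into the exponent because $L>1$.
\end{proof}

\subsection{Length of the trajectory and drift of the ensemble}
We measure the trajectory by its length $\ell(T)=\int_0^T\sqrt D\,dt$. Lemma \ref{ode} alone would allow $\ell(T)$ to diverge. Lemma \ref{coercive} gains a power of $\log t$ greater than one, which makes the length finite.

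\begin{lemma}\label{length}
Assume (A) and $H(0)\le H_0$. For every $\theta>0$ there is a constant $C_\theta$ such that, for all $T$,
\begin{equation}
\ell(T)^2\le\theta\int_0^TS\,dt+C_\theta U(0).
\label{len}
\end{equation}
Moreover, $U(t)\le C/(t\log^{4/3}t)$ for $t\ge2$.
\end{lemma}
\begin{proof}
Fix $\tau\ge16$ and put $W(t)=(t+\tau)\log^{4/3}(t+\tau)$. Then
\[
W'\le2\log^{4/3}(t+\tau)=\frac{2W}{t+\tau},\qquad\int_0^\infty\frac{dt}W=3(\log\tau)^{-1/3}.
\]
At a time when $D\ge4U/(t+\tau)$, we have $W'U\le WD/2$. At any other time, $U>0$ and Lemma \ref{coercive} gives
\[
\exp(-CL^{3/2})<\frac4{t+\tau}\le(t+\tau)^{-1/2}.
\]
Then $\log^{4/3}(t+\tau)\le CL^2$, so $W'U\le CL^2U=CS$. In both cases
\[
(WU)'=W'U-WD\le-\tfrac12WD+CS,
\]
with $C$ independent of $\tau$. Integration gives
\begin{equation}
W(T)U(T)+\frac12\int_0^TWD\,dt\le W(0)U(0)+C\int_0^TS\,dt.
\end{equation}
The bound on $U$ follows by taking $\tau=16$, since $\int_0^\infty S\,dt\le H_0$ and $U(0)\le C$. By the Cauchy--Schwarz inequality,
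\[
\ell(T)^2\le\int_0^T\frac{dt}W\int_0^TWD\,dt\le6\tau\log\tau\;U(0)+C(\log\tau)^{-1/3}\int_0^TS\,dt.
\]
Taking $\tau$ large proves Eq.~(\ref{len}).
\end{proof}

The ensemble moves more slowly than the individual students, because the forces on them sum to zero. For a probability density $\nu$, define
\begin{equation}
E=\sum_k\frac{\KL(\mu_k|\nu)}{\eta_k}.
\label{E}
\end{equation}

\begin{lemma}\label{drift}
If $E<\infty$, then $|R[\chi]|\le C\max|\nabla\chi|\,\sqrt{DE}$ for every $\chi\in C^1(\Sp)$.
\end{lemma}
\begin{proof}
Let $\rho=\min_k\mu_k$ be the pointwise minimum of the densities. Since $\sum_kV_k=0$,
\[
R[\chi]=\sum_k\int\nabla\chi\cdot\nabla V_k\,(\mu_k-\rho)\,d\omega.
\]
Pointwise,
\[
0\le\mu_k-\rho\le2\sqrt{\mu_k}\,(\sqrt{\mu_k}-\sqrt\rho)\le2\sqrt{\mu_k}\sum_l|\sqrt{\mu_l}-\sqrt\nu|.
\]
The claim follows from the Cauchy--Schwarz inequality and the standard bound $|\sqrt{\mu_l}-\sqrt\nu|_2^2\le\KL(\mu_l|\nu)$.
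\end{proof}

\section{Results}
We first show that the students come to agree. We then determine what they agree on, and use the answer to choose the step sizes.

\subsection{Synchronization of the students}

\begin{theorem}\label{sync}
Let $\Phi\in C^2$ and $t>0$.

(i) For every initial state with $H(0)<\infty$,
\[
U(t)\le\frac{H(0)}{2(N-1)t}.
\]

(ii) Let student $k$ have $M_k$ hidden units, with $\eta_kM_k$ the same for all $k$. Draw all initial weights independently, those of student $k$ from a density $\rho_k$. Put $H_0=\sum_k\KL(\rho_k|\omega)/\eta_k$ and $a_k=\sum_la_{kl}$. Then
\[
\Ex\,U(t)\le\frac{H_0}{2(N-1)t}+\frac\gamma2\sum_k\frac{a_k}{M_k}.
\]
\end{theorem}
\begin{proof}
(i) Since $U$ is nonincreasing, Eq.~(\ref{DS}) and Lemma \ref{ode} give $2(N-1)tU(t)\le\int_0^tS\le H(0)$.

(ii) Put $\kappa=\eta_kM_k$ and assume $H_0<\infty$. The weights follow a $C^1$ vector field on a product of spheres. For a unit $J$ of student $k$, the potential $V_k$ contains the term $(a_k/M_k)\Phi(w,J)$. Its gradient vanishes at $w=J$ for every $J$, so it contributes neither to the velocity of $J$ nor to the divergence of that velocity. The divergence with respect to $J$ is therefore
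\[
-\eta_k\bigl[\Delta V_k(J)+(N-1)\gamma a_k/M_k\bigr].
\]
Consider the entropy of the joint law of all weights relative to the uniform law. It starts at $\kappa H_0$ and stays nonnegative. By Liouville's formula and Eq.~(\ref{lap}), its derivative is $\kappa[-\Ex S+(N-1)\gamma\sum_ka_k/M_k]$. Hence
\[
\int_0^t\Ex S\le H_0+t(N-1)\gamma\sum_k\frac{a_k}{M_k},
\]
and we conclude as in (i).
\end{proof}

For Gaussian inputs, the dimension enters these bounds only through the initial entropy per degree of freedom. The next example shows that it is essential for all students to move.

\begin{proposition}\label{trap}
For $N=K=2$, there are a polynomial activation and smooth initial densities such that $\inf_tU(t)>0$ when $(\eta_1,\eta_2)=(1,0)$, whereas $U(t)\to0$ when $\eta_1=1$ and $\eta_2>0$.
\end{proposition}
\begin{proof}
The second assertion is Theorem \ref{sync}. For the first, let $\bm{x}$ be uniform on the unit circle and let $g=\sqrt2(2T_1+T_4)$, where $T_j$ is the Chebyshev polynomial. Then $\Phi=4\cos\vartheta+\cos4\vartheta$. Put $a_{12}=1$ and $b=2\pi/5$, so that $\cos4b=\cos b>0$ and $\sin4b=-\sin b$.

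Describe weights by their angle $\varphi$. Take densities that are even in $\varphi$, with $\mu_2$ supported within $\varepsilon$ of $0$ and $\mu_1(0)$ supported within $\varepsilon/4$ of $\pm b$. The symmetry is preserved, so
\[
V_1=4A_1\cos\varphi+A_4\cos4\varphi,\qquad A_j=\int\cos j\varphi\,d(\mu_1-\mu_2).
\]
On the cluster near $b$, put $y=\varphi-b$ and let $\bar y$ be its mean. As long as $|y|\le2\varepsilon$ on this cluster,
\[
A_1=\cos b-1-\bar y\sin b+O(\varepsilon^2),\qquad A_4=\cos b-1+4\bar y\sin b+O(\varepsilon^2).
\]
It follows that $dy/dt=-\alpha y-\beta\bar y+O(\varepsilon^2)$, with $\alpha=20\cos b\,(1-\cos b)>0$ and $\beta=20\sin^2b$. Thus $\bar y$ and $y-\bar y$ are damped at rates $\alpha+\beta$ and $\alpha$, with forcing $O(\varepsilon^2)$. For small $\varepsilon$, neither can reach modulus $\varepsilon$. Hence $A_1=\cos b-1+O(\varepsilon)$ at all times, and $U\ge2A_1^2$ stays away from zero.
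\end{proof}

\subsection{Dependence of the asymptotic state on the step sizes}
Agreement by itself does not imply that the students stop moving. This follows from the length bound.

\begin{theorem}\label{conv}
Assume (A) and $H(0)<\infty$. For $\mu_k(0)$-almost every $w$, the path $X_k(t,w)$ has finite length and converges as $t\to\infty$. Each $\mu_k(t)$ converges in $W_1$, and all the outputs $f_k(t)$ converge in $\|\cdot\|$ to the same function $f_\infty$.
\end{theorem}
\begin{proof}
We have $\int|\partial_tX_k|\,d\mu_k(0)\le\sqrt{\eta_kD}$. The right side is integrable over $[0,\infty)$ by Lemma \ref{length}, because $\int_0^\infty S\le H(0)$. This proves the convergence of the paths and of the measures. The outputs converge by Eq.~(\ref{lip}). Their limits coincide because $U\to0$ and the graph is connected.
\end{proof}

We can now state the integration mechanism. The density $\nu$ below represents what the students have in common. It need not be the teacher, and it need not be close to uniform.

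\begin{theorem}\label{main}
Assume (A). Let $\nu=e^\psi$ be a probability density with $\psi\in C^1$ and $|\nabla\psi|\le\Gamma$. For every initial state with $E(0)<\infty$,
\begin{equation}
\Bigl\|f_\infty-\sum_kc_kf_k(0)\Bigr\|\le C\sum_k\frac{\KL(\mu_k(0)|\nu)}{\eta_k},
\label{mainbound}
\end{equation}
where $C$ depends only on $N$, $\Phi$, the couplings, the step sizes and $\Gamma$. If $E(0)\le1$, then more precisely, for every $\theta>0$ and all $0\le t\le\infty$,
\begin{equation}
W_1(\bar\mu(t),\bar\mu(0))\le\theta E(0)+C_\theta U(0).
\label{refined}
\end{equation}
\end{theorem}
\begin{proof}
Since $\nu$ is a probability density, $\psi$ vanishes somewhere, and so $|\psi|\le\pi\Gamma$. We have $H=E+\sum_k\eta_k^{-1}\int\psi\,d\mu_k$. Thus $H(0)<\infty$ and $f_\infty$ exists. If $E(0)>1$, Eq.~(\ref{mainbound}) follows from Eq.~(\ref{lip}).

Assume $E(0)\le1$. Then $H(0)\le C$, so the constants of Lemma \ref{length} are uniform in the initial state. Pinsker's inequality and the boundedness of $\Phi$ give $U(0)\le CE(0)$. By Lemmas \ref{ode} and \ref{drift},
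\[
\frac{dE}{dt}+S=R[\psi]\le C_1\sqrt{DE}.
\]
Fix $T<\infty$, and put $E^*=\max_{t\le T}E(t)$, $I=\int_0^TS\,dt$ and $\ell=\ell(T)$. Each of $E^*$ and $I$ is at most $E(0)+C_1\sqrt{E^*}\,\ell$. Using $2C_1\sqrt{E^*}\,\ell\le E^*/2+2C_1^2\ell^2$, we obtain
\[
E^*+I\le4E(0)+4C_1^2\ell^2.
\]
Insert Eq.~(\ref{len}) with $\theta=1/(8C_1^2)$ and absorb $I/2$ into the left side. This gives
\begin{equation}
E^*+I\le8E(0)+CU(0)\le CE(0),
\end{equation}
uniformly in $T$. A second use of Eq.~(\ref{len}), with arbitrary $\theta'>0$, gives $\ell^2\le C\theta'E(0)+C_{\theta'}U(0)$.

By Kantorovich duality, Eq.~(\ref{dU}) and Lemma \ref{drift},
\[
W_1(\bar\mu(T),\bar\mu(0))\le C\sqrt{E^*}\,\ell\le C\sqrt{\theta'}\,E(0)+C\sqrt{C_{\theta'}E(0)U(0)}.
\]
Choose $\theta'$ small and apply Young's inequality to obtain Eq.~(\ref{refined}). Finally, $f_\infty=f_{\bar\mu(\infty)}$, so Eq.~(\ref{lip}) and $U(0)\le CE(0)$ give Eq.~(\ref{mainbound}).
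\end{proof}

If the initial densities differ from $\nu$ by a relative amount $O(\varepsilon)$, the right side of Eq.~(\ref{mainbound}) is $O(\varepsilon^2)$. This order cannot be improved, so the exact equality of the linear theory does not carry over.

\begin{proposition}\label{sharp}
Let $g(u)=\mathrm{erf}(u/\sqrt2)$ with standard Gaussian inputs, $K=2$, and $a_{12}=\eta_1=\eta_2=1$. Put $Y=w_1$ and $Z=w_1^2-1/N$, and let $\mu_{1,2}(0)=1\pm\varepsilon(Y+Z)$. Then $E(0)=O(\varepsilon^2)$ for $\nu=\omega$, and $\|f_\infty-f^E\|\ge\varepsilon^2/C$ for small $\varepsilon$.
\end{proposition}
\begin{proof}
Here $\lambda_1>0$, $\lambda_2=0$, $\bar\mu(0)=\omega$ and $E=H\le H(0)=O(\varepsilon^2)$. Put $\delta=\mu_1-\mu_2$ and $\beta=2(N-1)\lambda_1$. Since $U\le U(0)=O(\varepsilon^2)$, Eq.~(\ref{comp}) and (A) show that $V_1=\Phi\delta$ is $O(\varepsilon)$ with all its derivatives. On a fixed interval $[0,T]$ we therefore have $\bar\mu=1+O_T(\varepsilon)$ in $C^1$, and
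\[
\partial_t\delta=2\,\mathrm{div}(\bar\mu\nabla V_1)=2\Delta\Phi\delta+O_T(\varepsilon^2).
\]
Hence $\delta=2\varepsilon(e^{-\beta t}Y+Z)+O_T(\varepsilon^2)$ in $L^2(\omega)$. Using $|\nabla Y|^2=1-1/N-Z$, we find
\[
\frac d{dt}\int Y\,d\bar\mu=-\frac12\int\nabla Y\cdot\nabla V_1\,d\delta=2\varepsilon^2\lambda_1e^{-\beta t}|Z|_2^2+O_T(\varepsilon^3).
\]
Also $U(T)\le C\varepsilon^2e^{-2\beta T}+O_T(\varepsilon^3)$. Applying Eq.~(\ref{refined}) from time $T$ onward bounds the remaining change of $\int Yd\bar\mu$ by $C\theta\varepsilon^2+C_\theta U(T)$. Divide by $\varepsilon^2$, and let $\varepsilon\to0$, then $T\to\infty$, then $\theta\to0$. We obtain
\[
\int Y\,d\bar\mu(\infty)=\frac{|Z|_2^2}{N-1}\,\varepsilon^2+o(\varepsilon^2).
\]
Since $\lambda_1>0$, this component of degree one gives the stated lower bound.
\end{proof}

\subsection{Optimization of the step sizes}
For an arbitrary latent teacher, Theorem \ref{main} gives
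\begin{equation}
\Bigl|\sqrt{\epsilon_g(f_\infty)}-\sqrt{\epsilon_g(f^E)}\Bigr|\le CE(0).
\label{eg}
\end{equation}
We first apply this to students near the teacher.

\begin{corollary}\label{opt}
Assume (A), and let $f_B=f_\nu$ with $\nu$ as in Theorem \ref{main}. Let $\mu_k(0)=(1+\varepsilon h_k)\nu$, where the $h_k$ are fixed bounded functions with $\int h_k\,d\nu=0$. Define $G$ by $\langle(f_k(0)-f_B)(f_l(0)-f_B)\rangle=\varepsilon^2G_{kl}$. Then, for fixed step sizes,
\[
\epsilon_g(f_\infty)=\frac{\varepsilon^2}2\sum_{k,l}c_kc_lG_{kl}+O(\varepsilon^3).
\]
Suppose that $G$ is invertible and that $G^{-1}\bm{1}$ has positive entries, where $\bm{1}=(1,\dots,1)^T$. Then the leading term is minimized exactly when $1/\eta_k\propto(G^{-1}\bm{1})_k$. For this choice, $\epsilon_g(f_\infty)$ is $1+O(\varepsilon)$ times the error of the best ensemble whose weights sum to one.
\end{corollary}
\begin{proof}
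We have $\KL(\mu_k(0)|\nu)\le\varepsilon^2\int h_k^2\,d\nu$ and $\epsilon_g(f^E)=\frac12\varepsilon^2c^TGc$, so the expansion follows from Eq.~(\ref{eg}). Under the constraint $\sum_kc_k=1$, the positive definite form $c^TGc$ has the unique minimizer $c\propto G^{-1}\bm{1}$.
\end{proof}

For two students, put $l_k^2=\|f_k(0)\|^2$, $Q=\langle f_1(0)f_2(0)\rangle$ and $r_k=\langle f_k(0)f_B\rangle$. The optimum ratio becomes
\begin{equation}
\frac{\eta_2}{\eta_1}=\frac{G_{22}-G_{12}}{G_{11}-G_{12}}=\frac{l_2^2-Q+r_1-r_2}{l_1^2-Q-r_1+r_2}.
\end{equation}
This is the formula of Hara and Yamada \cite{HY}, with correlations of outputs in place of overlaps of weight vectors.

This ratio involves the teacher, which the students cannot observe. We now include the initial learning in the analysis and obtain a choice that needs only the numbers of examples.

Let $P$ be any distribution of examples $(\bm{x},y)$ with bounded support. Its inputs need not be isotropic, and its labels may be noisy or unrealizable. Student $k$ receives its own $p_kn$ independent examples, where the $p_k>0$ are fixed and sum to one. All students start from the same smooth positive density $\mu^0$. For an empirical distribution $P'$, the initial learning is the gradient flow of the squared training error,
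\begin{equation}
\partial_tX(w)=-\bigl(\mathrm{Id}-X(w)X(w)^T\bigr)\int\bigl(f_X(\bm{x})-y\bigr)\,g'(X(w)\cdot\bm{x})\,\bm{x}\,dP'(\bm{x},y),
\label{init}
\end{equation}
where $f_X(\bm{x})=\int g(X(w)\cdot\bm{x})\,d\mu^0(w)$ and $X(w)=w$ initially. It runs for a fixed time $T_0$, after which mutual learning begins. Let $f^{\rm all}$ be the network obtained by running Eq.~(\ref{init}) for time $T_0$ on all $n$ examples.

\begin{theorem}\label{pool}
In this setting, assume (A) and $g\in C^\infty$, and choose $\eta_k=1/p_k$. Then
\[
\Ex\|f_\infty-f^{\rm all}\|^2\le\frac C{n^2}.
\]
Before mutual learning,
\[
\Ex\|f_k(0)-f^{\rm all}\|^2=\Bigl(\frac1{p_k}-1\Bigr)\frac vn+O(n^{-3/2}),
\]
where $v\ge0$ is the variance of the linear response of the trained network to one example. The constants may also depend on $g$, $P$, $\mu^0$ and $T_0$.
\end{theorem}
\begin{proof}
Take a ball in $\mathbb{R}^{N+1}$ containing the support of $P$. Let $\mathcal{B}$ be the dual of the Sobolev space $H^s$ on this ball, for an integer $s>(N+1)/2$. Point masses are bounded in the Hilbert space $\mathcal{B}$. If $P_k$ is the empirical distribution of student $k$, then $\zeta=\max_k|P_k-P|_{\mathcal{B}}$ satisfies $\Ex\zeta^4=O(n^{-2})$.

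The right side of Eq.~(\ref{init}) is a smooth function of $X\in C^1(\Sp;\mathbb{R}^N)$ and a bounded linear function of $P'\in\mathcal{B}$, and the flow preserves $|X|=1$. By the smooth dependence of ordinary differential equations on parameters, the solution $X^{P'}$ at time $T_0$ is a smooth function of $P'$ near $P$. Under (A) the kernel is smooth, so $w\mapsto g(w\cdot\bm{x})$ is smooth in the norm $\|\cdot\|$. The output $f^{P'}$ is thus also smooth in $P'$. Denote its derivative at $P$ by $\mathcal{R}$. For a small fixed $\zeta_0$, on the event $\zeta\le\zeta_0$ we have
\[
|X^{P_k}-X^P|_{C^1}\le C\zeta,\qquad f_k(0)=f^P+\mathcal{R}(P_k-P)+O(\zeta^2).
\]
The same expansion holds for $f^{\rm all}$, whose empirical distribution is $\sum_kp_kP_k$. Since $c_k=p_k$, the linear terms agree, and $\|f^E-f^{\rm all}\|\le C\zeta^2$.

Let $\nu$ be the image of $\mu^0$ under the smooth diffeomorphism $X^P$. It is a smooth positive density that does not depend on the examples. Its pullback by $X^{P_k}$ has density $(\nu\circ X^{P_k})\,\mathrm{Jac}\,X^{P_k}$, which differs uniformly by $O(\zeta)$ from $(\nu\circ X^P)\,\mathrm{Jac}\,X^P=\mu^0$. The divergence $\KL$ is invariant under diffeomorphisms and is bounded by the $\chi^2$ divergence. Hence $\KL(\mu_k(0)|\nu)\le C\zeta^2$, and Theorem \ref{main} gives $\|f_\infty-f^E\|\le C\zeta^2$.

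The event $\zeta>\zeta_0$ has probability $O(n^{-2})$, and on it we use Eq.~(\ref{lip}). This proves the first claim. For the second, let $v=\Ex\|\mathcal{R}(\delta_{(\bm{x},y)}-P)\|^2$. By independence, $\mathcal{R}(P_k-\sum_lp_lP_l)$ has mean square $(1/p_k-1)v/n$. The remainder contributes $O(\Ex\zeta^3)+O(n^{-2})=O(n^{-3/2})$.
\end{proof}

The cancellation of the linear terms is the familiar reason why averaging separately trained estimators matches training on pooled data \cite{ZDW}. Theorem \ref{pool} shows that nonlinear students carry out this averaging themselves, without exchanging weights or examples.

\section{Conclusion}
We have analyzed mutual learning of soft committee machines with normalized hidden weights and isotropic inputs, in the limit of small learning steps. At infinite width, the entropy weighted by the inverse step sizes is a Lyapunov function, and it forces the students to synchronize from every state of finite entropy. Under condition (A), it also bounds the length of the trajectory. From this bound we proved that the hidden units converge, and that students near a common smooth positive density reach their weighted ensemble up to a second-order error. This order is sharp. The optimum ratio of step sizes for linear perceptrons therefore remains asymptotically optimum for students near the teacher. In the setting of Theorem \ref{pool}, step sizes inversely proportional to the numbers of examples reproduce training on the pooled data to first order.

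We have not determined the limit for students that are far apart. At finite width, we have bounded only the disagreement. It also remains open how the constant in Theorem \ref{main} grows with $N$, and whether the hidden units converge without (A).

\appendix
\section{Spectra of standard activations}\label{spectra}
A polynomial activation has only finitely many nonzero $\lambda_j$, so (A) holds.

For standard Gaussian inputs, $\Phi=\sum_nb_n(w\cdot w')^n$ with $b_n=\langle g^{(n)}(x_1)\rangle^2/n!$. The eigenvalue of $(w\cdot w')^n$ on $\mathcal{H}_j$ lies in $[0,1]$ and vanishes unless $n-j$ is even and nonnegative. For $n=j$ it equals $\prod_{i=0}^{j-1}(i+1)/(N+2i)\ge N^{-j}$. Thus
\[
N^{-j}b_j\le\lambda_j\le b_j+b_{j+2}+\cdots.
\]
For $g(u)=\mathrm{erf}(u/\sqrt2)$, we have $\Phi=\frac2\pi\arcsin(w\cdot w'/2)$ \cite{SS}. Here $b_n=0$ for even $n$, and $b_n$ is of order $2^{-n}n^{-3/2}$ for odd $n$. This gives (A).

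For GELU, $g''=\phi-\phi''$, where $\phi$ is the Gaussian density. Hence $b_n=0$ for odd $n\ge3$, and
\[
\langle g^{(2m+2)}(x_1)\rangle=\frac{(-1)^m(2m-1)!!}{2^{m+1}\sqrt\pi}\Bigl(m+\frac32\Bigr).
\]
So for even $n$, $b_n$ equals $2^{-n}$ up to polynomial factors, and (A) follows.

Now let $g=\tanh$ and let the input be uniform on a sphere of radius $r$. Then $\lambda_j=(\int\tanh(rt)P_j(t)\,dm(t))^2$, where $m$ is the law of $w_1$ under $\omega$ and $P_j$ is its orthogonal polynomial with $P_j(1)=1$. This vanishes for even $j$. It decays exponentially because $\tanh(rt)$ is analytic near $[-1,1]$.

For the lower bound, use $\tanh(rt)=\frac2r\sum_{k\ge0}t/(t^2+y_k^2)$ with $y_k=\pi(k+\frac12)/r$. The polynomial $(P_j(t)-P_j(iy))/(t-iy)$ is orthogonal to $P_j$. For odd $j$, this and parity give
\[
\int\frac{tP_j(t)}{t^2+y^2}\,dm=\int\frac{P_j(t)}{t-iy}\,dm=\frac{iy}{P_j(iy)}\int\frac{P_j(t)^2}{t^2+y^2}\,dm.
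\]
The zeros of $P_j$ are real and symmetric, so the sign of $iy/P_j(iy)$ does not depend on $y>0$. All terms of the series therefore have the same sign. The first has modulus at least $C^{-j}$, since $|P_j(iy_0)|\le C^j$ and $\int P_j^2dm=1/\dim\mathcal{H}_j$. This proves (A).

\section{ReLU students with even densities}
The ReLU does not satisfy (A). For densities invariant under $w\mapsto-w$, which is also the symmetry assumed in \cite{CCCF}, a product estimate can replace the length bound.

\begin{proposition}
Let $g(u)=\max(u,0)$ with standard Gaussian inputs, and put $s=(N+2)/2$. If the $\mu_k(0)$ are even and $H(0)<\infty$, all outputs converge to a common function $f_\infty$. If $\nu=e^\psi$ is a probability density with $\psi$ in the Sobolev space $H^s(\Sp)$, then Eq.~(\ref{mainbound}) holds, with $|\psi|_{H^s}$ in place of $\Gamma$.
\end{proposition}
\begin{proof}
The flow preserves evenness. For even $j\ge2$, $\lambda_j$ is bounded above and below by positive multiples of $j^{-2s}$ \cite[Appendix D]{Bach}. Thus, for an even signed measure $\delta$ of zero mass, $\|f_\delta\|$ and $|\Phi\delta|_{H^s}$ are comparable to $|\delta|_{H^{-s}}$. Likewise, $S$ is comparable to $\sum_{k<l}a_{kl}|\delta_{kl}|^2_{H^{1-s}}$.

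Since $s-1>(N-1)/2$, the space $H^{s-1}$ is an algebra and $H^s\subset C^1$. Therefore
\[
|R[\chi]|=\Bigl|\sum_{k<l}a_{kl}\int\nabla\chi\cdot\nabla\Phi\delta_{kl}\,d\delta_{kl}\Bigr|\le C|\chi|_{H^s}\sqrt{US}.
\]
By Eqs.~(\ref{DS}) and (\ref{dU}), for $t'<t$,
\begin{equation}
\|f_{\bar\mu(t)}-f_{\bar\mu(t')}\|\le C\int_{t'}^tS.
\label{relu}
\end{equation}
Since $\int_0^\infty S\le H(0)$ and $U\to0$, the outputs converge to a common limit.

Taking $\chi=\psi$ gives $dE/dt\le-S/2+C_1U$. If $S\ge4C_1U$, this is at most $-S/4$. Otherwise $L^2<4C_1$, and Eq.~(\ref{low}) with $\nu\ge1/C$ gives $\sum_k\int|\nabla V_k|^2d\nu\ge U/C$. We also have $\max|\nabla V_k|^2\le CU$, so Pinsker's inequality gives $D\ge(C^{-1}-C\sqrt E)U$. Combining the two cases, there are $e_0,C_2>0$ such that
\[
\frac d{dt}(E+C_2U)\le-S/4\qquad\text{whenever }E\le e_0.
\]
Recall that $U(0)\le CE(0)$. If $E(0)$ is small enough, $E+C_2U$ stays below $e_0$, and so $\int_0^\infty S\le CE(0)$. Equation (\ref{relu}) then gives Eq.~(\ref{mainbound}). For larger $E(0)$, the bound follows from Eq.~(\ref{lip}).
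\end{proof}

\end{document}
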